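# Universal Least Favorable Distributions for Robust Hypothesis Testing with Sinkhorn Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least favorable distributions of a Sinkhorn robust test depend on the loss and on the prior. We ask how far the radius must be enlarged before a single pair serves for all of them. For $J$ priors, the worst-case enlargement factor is exactly $J$. For all priors and generating functions at once, a radius $\rho$ must in the worst case grow to order $\rho^{2/3}$ when the data diameter and the regularization are bounded. The upper bound is independent of sample size and dimension. It comes with one statistic that has finite-sample guarantees for batched testing and change-point detection.

## I. Introduction

Classical robust testing reduces a composite problem to a simple one. For contamination and total-variation neighborhoods, Huber [2] found a pair of least favorable distributions (LFDs) that works for every prior and batch size. Huber and Strassen [3] extended this to 2-alternating capacities. Such pairs also yield minimax change-point detectors [4].

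Later work builds uncertainty sets from the KL divergence [5, 6], the Wasserstein distance [7, 8] and the Sinkhorn distance [1, 9]. Already for KL balls, a pair of Huber's type need not exist [6]; see [10, 11] for recent work relating finite-sample and asymptotic least favorability. The available substitutes lose a factor in the number of observations [12] or hold asymptotically [13].

Wang and Xie [1] compute Sinkhorn LFDs for one generating function, chosen from a list of four. They then reuse the detector on batches and inside a CUSUM recursion, as one would use Huber's. This suggests a question that, to our knowledge, has not been asked: *how much larger must the uncertainty sets be to contain one pair that is at least as hard as the original sets for every loss and prior?*

Our contributions are as follows.

1. Multiplying the radius by $J$ suffices for any $J$ priors, and no smaller factor does.
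2. Radius $O(\rho^{2/3})$ suffices for all priors and generating functions, and the exponent is sharp.
3. With $n$ training samples per hypothesis, the factor $O(n\log(1/\rho))$ also suffices. This is sharp for KL balls ($n=1$), and the linear dependence on $n$ is sharp up to a logarithm.
4. In the last two results, one finitely valued statistic attains the guarantee for every batch size and for change-point detection.

The proofs borrow Huber's censoring of the likelihood ratio [2], and Dudley's idea of discretizing a convex curve by position and slope together [16].

Section II formulates the problem. Section III gives the results and the construction, Section IV gives applications, and Section V concludes. Proofs are in the Appendices.

*Notations:* Write $[J]=\{1,\dots,J\}$, $[x]_0^1=\min\{1,\max\{0,x\}\}$ and $P\varphi=\int\varphi\,dP$. Lower-case letters denote densities. Let $D_2(Q\|Q')=\log\int q^2/q'$, which is at least $\mathrm{KL}(Q\|Q')$. The letter $c$ and the constants in $O(\cdot)$ are absolute.

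## II. Problem Setup

Let $x_1^k,\dots,x_n^k\in\Omega\subseteq\mathbb R^d$ be the training samples for hypothesis $H_k$, $k\in\{0,1\}$. A transport cost $\mathsf c$, a $\sigma$-finite reference measure $\nu$ and a regularization $\varepsilon>0$ define the kernel distributions
$$dQ_i^k(z)\propto e^{-\mathsf c(x_i^k,z)/\varepsilon}\,d\nu(z).$$
As shown in [1], the Sinkhorn uncertainty sets are $\mathcal P_k(\rho)=\{P:S_k(P)\le\rho\}$, where
$$S_k(P)=\min\Big\{\frac{\varepsilon}{n}\sum_{i=1}^n \mathrm{KL}(\gamma_i\|Q_i^k):\ P=\frac1n\sum_{i=1}^n\gamma_i\Big\}$$
and the $\gamma_i$ are probability distributions. Our $\rho>0$ is the shifted radius called $\bar\rho$ there. Put $\mathcal P(\rho)=\mathcal P_0(\rho)\times\mathcal P_1(\rho)$.

We measure the scale of the problem by
$$B=\varepsilon+\varepsilon\max D_2(Q\|Q'),$$
where the maximum is over pairs of kernels, and we assume $B<\infty$. In the *Gaussian case*, $\mathsf c(x,z)=\frac12\|x-z\|^2$ and $\nu$ is Lebesgue measure on $\mathbb R^d$. Then $B$ equals $\varepsilon$ plus the squared diameter of the data.

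A generating function is a convex non-decreasing $\ell\ge0$ with $\ell(0)=1$ and $\ell(-\infty)=0$. The LFDs of [1] maximize
$$\Phi_\ell^*(P)=\inf_T\{P_0\,\ell(-T)+P_1\,\ell(T)\}$$
over pairs $P=(P_0,P_1)\in\mathcal P(\rho)$.

A test $u:\Omega\to[0,1]$ gives the probability of accepting $H_1$. For prior odds $s>0$, the Bayes risk is proportional to
$$R_s(P)=\min_u\{sP_0u+P_1(1-u)\}=\int\min(sp_0,p_1).$$
The worst-case errors of a test are
$$\alpha(u)=\sup_{P_0\in\mathcal P_0(\rho)}P_0u,\qquad \beta(u)=\sup_{P_1\in\mathcal P_1(\rho)}P_1(1-u).$$
These always refer to the original radius $\rho$.

**Definition 1 (Universal Pair).** A pair $P^*$ is *universal* for $\mathcal P(\rho)$ if $R_s(P^*)\ge R_s(P)$ for all $s>0$ and all $P\in\mathcal P(\rho)$.

**Definition 2 (Ladder).** A *ladder* is a sequence of tests $1=u_0\ge u_1\ge\dots\ge u_{J+1}=0$. It *certifies* $P^*$ if
$$\min_j\{s\alpha(u_j)+\beta(u_j)\}\le R_s(P^*)\quad\text{for all }s>0.\tag{1}$$

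A certified pair is universal. At radius $B$ the two sets intersect, which gives the useless universal pair $P_0^*=P_1^*$. We seek the smallest radius at which a universal pair appears.

### A. Preliminaries

The sets $\mathcal P_k(\rho)$ are convex. They are weakly compact in $L^1(\nu)$, because an entropy bound gives uniform integrability. For bounded $\varphi$, Sinkhorn duality [14] states that
$$\max_{P\in\mathcal P_k(\rho)}P\varphi=\inf_{\lambda>0}\lambda\{\rho+\Gamma_k(\varphi/\lambda)\},\qquad \Gamma_k(\varphi)=\frac\varepsilon n\sum_i\log Q_i^ke^{\varphi/\varepsilon}.\tag{2}$$

We also use the Donsker–Varadhan inequality $\gamma\varphi\le\mathrm{KL}(\gamma\|Q)+\log Qe^\varphi$. For an event $E$ and $\lambda>0$, it gives
$$\gamma(E)\le\big[\mathrm{KL}(\gamma\|Q)+e^\lambda Q(E)\big]/\lambda.\tag{3}$$
For $Q=\mathcal N(x,\varepsilon I)$, Talagrand's inequality [18] states that $W_2^2(\gamma,Q)\le2\varepsilon\,\mathrm{KL}(\gamma\|Q)$.

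Blackwell's theorem [15] states that $R_s(P^*)\ge R_s(P)$ for all $s$ if and only if one Markov kernel maps $P_k$ to $P_k^*$ for both $k$. By Jensen's inequality, a universal pair therefore satisfies
$$\Phi_\ell^*(P^*)\ge\sup_{P\in\mathcal P(\rho)}\Phi_\ell^*(P)\quad\text{for every generating function }\ell.\tag{4}$$

## III. Methodology

We first state the upper bounds, then describe the three steps behind them, and finally show that they are sharp.

**Theorem 1 (Finitely Many Priors).** For any $0<s_1<\dots<s_J$, there are a pair $P^*\in\mathcal P(J\rho)$ and a ladder such that
$$\sup_{P\in\mathcal P(\rho)}R_{s_j}(P)\le s_j\alpha(u_j)+\beta(u_j)\le R_{s_j}(P^*),\qquad j\in[J].$$

**Theorem 2 (Universal LFDs).** Let $\rho\le B$ and
$$\rho^*=\min\big\{335\,\rho^{2/3}B^{1/3},\ \ 55\,n\rho\log(eB/\rho)\big\}.$$
Then $\mathcal P(\rho^*)$ contains a pair that is universal for $\mathcal P(\rho)$ and certified by a ladder.

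In the three steps below, $\Omega$ is finite. Appendix A removes this restriction.

### A. Step 1: Attacking Many Tests at Once

A score $f:\Omega\to[0,J]$ defines the ladder $u_j=[f-j+1]_0^1$. Call $(\rho',\zeta)$ *admissible* if, for every such score, the set
$$\mathcal D(f)=\{P\in\mathcal P(\rho'):\ \alpha(u_j)\le P_0u_j+\zeta,\ \ \beta(u_j)\le P_1(1-u_j)+\zeta\ \text{ for all }j\}$$
is non-empty.

**Lemma 1 (Simultaneous Worst Cases).** (i) $(J\rho,0)$ is admissible. (ii) $(2n\rho\log(e/\zeta),\zeta)$ is admissible for $0<\zeta<1/2$.

The tests in such a ladder are positively correlated under every kernel. For this reason, the budgets needed to attack them at most add.

### B. Step 2: Matching the Tests to the Pair

Lemma 1 produces a pair from a score, and a pair produces a score through its likelihood ratio. Theorem 1 follows by taking a fixed point. To cover all priors, we use a score that combines the likelihood ratio with its rank.

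**Lemma 2 (Approximate Certificate).** Let $J\ge40$ and $\eta=768/J^2$, and suppose $(\rho',\eta^2)$ is admissible. Then there are a ladder with $J$ interior tests and a pair $P'\in\mathcal P(2\rho'+\eta B)$ with common support such that
$$\min_j\{s\alpha(u_j)+\beta(u_j)\}\le R_s(P')+5\eta\min(1,s)\quad\text{for all }s>0.$$

### C. Step 3: Removing the Error by Censoring

**Lemma 3 (Cost of Censoring).** Let $P'\in\mathcal P(\rho'')$ have common support, and let $\xi>0$. Then some $P^*\in\mathcal P(4\rho''+2\xi B)$ satisfies
$$R_s(P^*)\ge\min\{1,\ s,\ R_s(P')+\xi\min(1,s)\}\quad\text{for all }s>0.$$

With Lemma 1(i), the three steps cost $O(J\rho+B/J^2)$. Optimizing over $J$ gives the exponent $2/3$.

### D. Sharpness

**Theorem 3 (Lower Bounds).** There is $c>0$ for which the following hold.

**(a)** Consider the Gaussian case with $\rho\le c$ and $\varepsilon\le c/\log(1/\rho)$. There are data of diameter at most $3$, with $n=O(1/\rho)$ and $d=O(\log(1/\rho))$, such that any $P^*\in\mathcal P(\rho')$ satisfying (4) has $\rho'\ge c\rho^{2/3}$.

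**(b)** Let $n\ge1$ and $0<\theta\le c/n^2$. There are an instance with $\log(B/\rho)=O(\log(1/\theta))$ and odds $s_1,\dots,s_n$ with the following property. If $P^*\in\mathcal P(\rho')$ and $R_{s_j}(P^*)\ge\sup_{\mathcal P(\rho)}R_{s_j}$ for all $j$, then $\rho'\ge(1-O(n^2\theta))\,n\rho$.

**(c)** Let $n=\varepsilon=1$, with kernels $\mathcal N(0,1)$ and $\mathcal N(1,1)$, and let $\rho\le c$. Any universal pair in $\mathcal P(\rho')$ has $\rho'\ge c\rho\log(1/\rho)$.

Part (a) matches Theorem 2 even under the weaker requirement (4). Letting $\theta\to0$ in (b) shows that the factor $J$ in Theorem 1 is exact.

**Remark 1 (Wasserstein Sets).** The exponent $2/3$ is also sharp for the balls $\{\frac12W_2^2\le\rho\}$ around the empirical distributions.

For the upper bound, convolution with $\mathcal N(0,\varepsilon I)$ maps these balls into $\mathcal P_k(\rho)$ and can only increase $R_s$. By Talagrand's inequality, the pairs of Theorem 2 have a weak limit point as $\varepsilon\to0$, lying in the Wasserstein balls of radius $\lim_{\varepsilon\to0}\rho^*$. This limit is universal because $R_s$ is weakly upper semicontinuous. The proof of (a) applies at $\varepsilon=0$ with Markov's inequality in place of (3).

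## IV. Applications

A certificate places an ordinary binary experiment between the robust problems at radii $\rho$ and $\rho^*$.

**Proposition 1 (One Statistic).** In Theorem 2, there are a finitely valued randomized statistic $Y$ and positive mass functions $\mu_0,\mu_1$, with $\mu_1/\mu_0$ increasing, such that:

1. $Y$ is stochastically at most $\mu_0$ under every member of $\mathcal P_0(\rho)$, and at least $\mu_1$ under every member of $\mathcal P_1(\rho)$;
2. one Markov kernel maps $\mu_k$ to $P_k^*$ for both $k$.

### A. Batched Testing

Fix any batch size $m$ and any level. Apply the Neyman–Pearson test for $\mu_0^{\otimes m}$ against $\mu_1^{\otimes m}$ to $Y_1,\dots,Y_m$. This test is monotone in each $Y_i$. By property 1 and successive quantile coupling, its errors over the radius-$\rho$ sets are at most its errors under $\mu_0,\mu_1$. This holds even if each observation's law is chosen adaptively.

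By property 2, every test for $P^*$ can be simulated from $\mu$. Hence no test of the same level has smaller type-II error on the single i.i.d. pair $P^*$. In particular, our worst-case type-II error at radius $\rho$ is at most the minimax error at radius $\rho^*$, for every $m$ and every level.

### B. Change-point Detection

Run CUSUM with increments $\log(\mu_1/\mu_0)(Y_t)$ and any positive threshold. By the same coupling, its mean time to false alarm is at least its value under $\mu_0$. Its Lorden worst-case delay is at most its value under $\mu_1$.

For a simple pair, CUSUM minimizes Lorden's delay among rules with at least its mean time to false alarm [17]. By property 2, no rule meeting that false-alarm guarantee has a smaller delay for the change from $P_0^*$ to $P_1^*$.

## V. Conclusion

Sinkhorn uncertainty sets recover the main consequences of the Huber–Strassen theory after an enlargement of the radius, whose worst-case order we have determined. Our statistic $Y$ need not be the likelihood ratio of $P^*$, and its construction uses a fixed-point theorem. Efficient computation and the sharp exponent in fixed dimension remain open.

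## Appendix A: Proofs of Technical Results

Throughout, $h(x)=x\log x-x+1\ge0$, so that $\mathrm{KL}(\gamma\|Q)=Q\,h(d\gamma/dQ)$.

**Proof of Lemma 1.** We construct $P_0$. The construction of $P_1$ is the same, with $J-f$ in place of $f$.

(i) Let $w\in\mathbb R_+^J$ and $\lambda>0$. The functions $e^{w_ju_j/(\lambda\varepsilon)}$ are positive and non-decreasing in $f$. By Chebyshev's association inequality, the mean of their product under each kernel is at least the product of their means. With (2), this gives
$$\sum_jw_j\alpha(u_j)\le\lambda\Big\{J\rho+\sum_j\Gamma_0(w_ju_j/\lambda)\Big\}\le\lambda\Big\{J\rho+\Gamma_0\Big(\sum_jw_ju_j/\lambda\Big)\Big\}.$$
The infimum of the right side over $\lambda$ is $\max_{P_0\in\mathcal P_0(J\rho)}\sum_jw_jP_0u_j$. So no hyperplane strictly separates the compact convex set $\{(P_0u_j)_j:P_0\in\mathcal P_0(J\rho)\}$ from the orthant $\{x:x_j\ge\alpha(u_j)\}$. The two sets therefore meet.

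(ii) Put $\kappa=n\rho/\varepsilon$. For $p\in(0,1)$, let $t(p)<p$ solve $\mathrm{kl}(p\|t)=\kappa$, where $\mathrm{kl}$ is the binary divergence. Define an increasing bijection $\phi$ of $[0,1]$ by $\phi(t(p))=p$ for $\zeta\le p\le1-\zeta$, and linearly on the two remaining intervals. Then
$$\mathrm{kl}(p\|t)\le\kappa\quad\Longrightarrow\quad p\le\phi(t)+\zeta.\tag{5}$$

We bound $\int_0^1h(\phi')$. Each linear piece contributes one of the two non-negative terms of
$$\mathrm{kl}(p\|t)=t\,h\Big(\frac pt\Big)+(1-t)\,h\Big(\frac{1-p}{1-t}\Big),$$
and so contributes at most $\kappa$.

On the middle piece, let $\tau=\operatorname{logit}p-\operatorname{logit}t$. Let $v(y)$ be the Bernoulli variance at log-odds $\operatorname{logit}t+y$. Since $|(\log v)'|\le1$,
$$\kappa=\int_0^\tau y\,v(y)\,dy\ge p(1-p)(\tau-1+e^{-\tau}).$$
Implicit differentiation gives
$$\phi'(t)=\frac{p-t}{\tau t(1-t)}=\frac1\tau\int_0^\tau\frac{v(y)}{v(0)}\,dy\in\Big[\frac1{1+\tau},\,e^\tau\Big].$$
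On this interval, $h(x)/x=\log x-1+1/x$ is largest at an endpoint. Both endpoint values are at most $\tau-1+e^{-\tau}$, because $\log(1+\tau)\ge1-e^{-\tau}$. Changing variables from $t$ to $p$ yields
$$\int_0^1h(\phi')\le2\kappa+\int_\zeta^{1-\zeta}\frac{\kappa\,dp}{p(1-p)}\le2\kappa\log(e/\zeta).$$

Order $\Omega$ by decreasing $f$, and let $\gamma_i$ give mass $\phi(Q_i^0(I))$ to each initial segment $I$. By Jensen's inequality, $P_0=\frac1n\sum_i\gamma_i$ has $S_0(P_0)\le2n\rho\log(e/\zeta)$.

Every member of $\mathcal P_0(\rho)$ has a decomposition whose components are each within divergence $\kappa$ of their kernels. By (5), its mass on $\{f>y\}$ is at most $P_0(f>y)+\zeta$. Integrating over $y\in[j-1,j]$ finishes the proof. ∎

**Proof of Theorem 1 for finite $\Omega$.** Given $P$, let $\mathcal F(P)$ be the set of scores satisfying, at every point,
$$\#\{j:s_jp_0<p_1\}\le f\le\#\{j:s_jp_0\le p_1\}.$$
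Take $(\rho',\zeta)=(J\rho,0)$. The correspondence $(P,f)\mapsto\mathcal D(f)\times\mathcal F(P)$ has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point.

At that point, $u_j=1$ where $p_1>s_jp_0$ and $u_j=0$ where $p_1<s_jp_0$. Hence
$$R_{s_j}(P)=s_jP_0u_j+P_1(1-u_j)\ge s_j\alpha(u_j)+\beta(u_j).$$
The other inequality holds for every test. ∎

**Proof of Lemma 2.**

*The fixed point.* Consider $r:\Omega\to[0,1]$ and $\pi:\Omega^2\to[0,1]$ with $\pi(z,z')+\pi(z',z)=1$. Call $(r,\pi)$ consistent with $P$ if

- $r\,(p_0+p_1)=p_1$, and
- $\pi(z,z')=1$ whenever $p_1(z)p_0(z')>p_1(z')p_0(z)$.

Thus $\pi$ orders points by likelihood ratio and breaks ties. With $g(x)=\sqrt x-\sqrt{1-x}$, define
$$M=\frac{P_0+P_1}2,\qquad F(z)=\sum_{z'}M(z')\pi(z,z'),\qquad f=\frac J4\big(2+g(r)+g(F)\big).$$
The score $f$ is continuous in $(P,r,\pi)$. Consistency defines a correspondence with closed graph and non-empty convex values. Kakutani's theorem therefore gives $P\in\mathcal D(f)$ with $(r,\pi)$ consistent with $P$. From now on we ignore $M$-null points.

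*The pair.* Set $P_k'=(1-\eta)P_k+\eta P_{1-k}$, noting that $\eta<1/2$. The Donsker–Varadhan inequality gives
$$\mathrm{KL}(\gamma\|Q_i^k)\le2\,\mathrm{KL}(\gamma\|Q_i^{1-k})+D_2(Q_i^{1-k}\|Q_i^k).$$
So $S_k(P_{1-k})\le2\rho'+B$, and convexity yields $P'\in\mathcal P(2\rho'+\eta B)$. The pair $P'$ has the same average $M$, and its ratio is $r'=\eta+(1-2\eta)r$.

*Choice of test.* The construction is symmetric under exchange of the hypotheses, so we may assume $s\ge1$. Put $t=s/(1+s)$. If $t\ge1-\eta$, then $R_s(P')=1$ and the test $u_{J+1}=0$ suffices. Otherwise, let
$$t'=\frac{t-\eta}{1-2\eta}\in[t,1),\qquad A=\{r'>t\}=\{r>t'\},\qquad w=M(A),$$
$$y=\frac J4\big(2+g(t')+g(1-w)\big),\qquad j=\lfloor y\rfloor.$$
On $A$ we have $r>t'$ and $F\ge1-w$. So $f\ge y$ and $u_j=1$ there.

Let $E=\{u_j>0\}\setminus A$ and $a=8/J$. On $E$ we have $r\le t'$, $F\le1-w$ and $f>y-2$. Consequently, on $E$,
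$$\sqrt{1-r}\le\sqrt{1-t}+a,\qquad \sqrt{1-F}\le\sqrt w+a.$$
The identity $\pi(z,z')+\pi(z',z)=1$ gives
$$\int_EF\,dM\le M(E)\big(1-w-M(E)/2\big).$$
It follows that $M(E)\le2a(2\sqrt w+a)$, and that $t-r\le a(2\sqrt{1-t}+a)$ on $E$. Since $(2x+a)(2x'+a)\le3(x^2+x'^2+a^2)$ and $\eta=12a^2$,
$$2\int_E(t-r)u_j\,dM\le\eta(w+1-t+a^2).\tag{6}$$

*The error.* We have
$$(1-t)P_1u_j-tP_0u_j=2\int(r-t)u_j\,dM,\qquad 2\int_A(r'-t)\,dM=(1-t)(1-R_s(P')).$$
Also $r-r'\ge\eta(2t-1)$ on $A$. Using $P\in\mathcal D(f)$ and (6),
$$(1-t)\big[R_s(P')-s\alpha(u_j)-\beta(u_j)\big]\ge2\eta(2t-1)w-\eta(w+1-t+a^2)-\eta^2.$$
Finally, $w\le(2t-1)w+2(1-t)$ and $a^2\le\eta<1-t$. So the right side is at least $-5\eta(1-t)$. ∎

**Proof of Lemma 3.** Let $\xi'=\min\{\xi,\mathrm{TV}(P_0',P_1')\}$. By continuity and common support, there are $b_k\ge1$ with $\int(p_k'-b_kp_{1-k}')_+=\xi'$. Let $G$ be any one of the kernels, and put
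$$\tilde p_k=\min(p_k',\,b_kp'_{1-k}),\qquad P_k^*=\tilde P_k+\xi'G.$$

For $s\ge1$, the function $\tilde p_1-s\tilde p_0$ can be positive only where $p_1'>p_0'$, and there $\tilde p_0=p_0'$. Hence
$$1-R_s(P^*)\le\int(\tilde p_1-s\tilde p_0)_+=\big(1-R_s(P')-\xi'\big)_+.$$
The right side vanishes if $\xi'<\xi$. This proves the risk bound for $s\ge1$, and the case $s\le1$ is symmetric.

To bound the radius, we use
$$h(x)\le4h(y)+2(y-x),\qquad0\le x\le y.\tag{7}$$
For $x\ge1$, this follows from monotonicity. For $x\le1$, use $h(x)\le(1-x)^2$, together with $h(y)\ge(1-y)^2/2$ if $y\le1$.

Write $P_k'=\frac1n\sum_i\gamma_i$ optimally. Set $\vartheta=\tilde p_k/p_k'$ and $\xi_i=1-\int\vartheta\,d\gamma_i$. The $\xi_i$ average to $\xi'$, and the distributions $d\gamma_i^*=\vartheta\,d\gamma_i+\xi_i\,dG$ average to $P_k^*$. Convexity, the bound $-(1-\xi_i)\log(1-\xi_i)\le\xi_i$, and (7) give
$$\mathrm{KL}(\gamma_i^*\|Q_i^k)\le Q_i^k\,h\Big(\vartheta\frac{d\gamma_i}{dQ_i^k}\Big)+\xi_i\mathrm{KL}(G\|Q_i^k)\le4\,\mathrm{KL}(\gamma_i\|Q_i^k)+\frac{2\xi_iB}{\varepsilon}.$$
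Averaging over $i$ finishes the proof. ∎

**Proof of Theorem 2 for finite $\Omega$.** Apply Lemma 2, and then Lemma 3 with $\xi=5\eta$. The constant tests in the ladder have risks $s$ and $1$. So we obtain a certified pair of radius at most $8\rho'+14\eta B$.

For the first bound, use Lemma 1(i) with $J=\lceil40(B/\rho)^{1/3}\rceil$. The radius is at most $(328+7)\rho^{2/3}B^{1/3}$.

For the second, use Lemma 1(ii) with $J=\lceil40(B/\rho)^{1/2}\rceil$ and $\zeta=\eta^2$. Then $\log(e/\zeta)\le3\log(eB/\rho)$, so the radius is at most $48n\rho\log(eB/\rho)+7\rho$. ∎

**Passage to general $\Omega$.** Take increasing finite partitions $\mathcal A_m$ that generate the Borel sets. The restrictions to $\mathcal A_m$ of the members of a Sinkhorn set form exactly the set defined by the restricted kernels. One inclusion is data processing. For the other, lift each $\gamma_i$ using the conditional law of its kernel on each cell. Restriction does not increase $B$.

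The finite case thus gives pairs $P^{(m)}$ of the required radius and $\mathcal A_m$-measurable ladders, with $J$ independent of $m$. Their certificates have right side $R_s(P^{(m)}|_{\mathcal A_m})$, which is at most $R_s(P^{(m)}|_{\mathcal A_l})$ for $l\le m$.

Along a subsequence, the pairs converge weakly in $L^1(\nu)$ to some $P^*$, and the ladders converge weak-* in $L^\infty(\nu)$ to a ladder. The functions $\alpha$ and $\beta$ are weak-* lower semicontinuous. So the limiting certificate holds with right side $R_s(P^*|_{\mathcal A_l})$ for every $l$. This tends to $R_s(P^*)$ by martingale convergence, which proves Theorems 1 and 2. ∎

**Proof of Proposition 1.** The kernels are mutually absolutely continuous. Thus $\alpha(u)=0$ forces $\beta(u)=1$, and $\beta(u)=0$ forces $\alpha(u)=1$. The lower convex envelope of the points $(\alpha(u_j),\beta(u_j))$ therefore has finite, strictly negative slopes. Keep one test for each vertex, including the two constant tests, and renumber. This preserves (1).

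Let $Y=\max\{j:U\le u_j(\omega)\}$, where $U$ is an independent uniform variable on $(0,1)$. Define
$$\mu_0(Y\ge j)=\alpha(u_j),\qquad \mu_1(Y<j)=\beta(u_j).$$
Property 1 is immediate, and convexity makes $\mu_1/\mu_0$ increasing. So $R_s(\mu)$ equals the left side of (1), and Blackwell's theorem gives property 2. ∎

## Appendix B: Proof of the Lower Bounds

### A. Proof of Theorem 3(a)

*The data.* Let $J=\lceil\rho^{-1/3}\rceil$. Choose unit vectors $v_0,\dots,v_J\in\mathbb R^{d-1}$ at mutual distance at least $1$, which is possible with $d=O(\log J)$. For $i\in[J]$ and $t\in\{\pm\frac1{2J},\pm\frac3{2J},\dots,\pm\frac{2J-1}{2J}\}$, place at $(v_i,t)$:

- $2J$ samples of $H_0$;
- $2J+2i+\operatorname{sign}t$ samples of $H_1$.

Then $H_1$ has $n=6J^3+2J^2$ samples. Place the remaining $n_0=n-4J^3$ samples of $H_0$ at $(v_0,0)$. Denote the empirical pair by $\hat P$.

*The losses.* Let $s_j=1+j/J$ and $\ell_j(x)=\max\{0,1+x,1+s_jx\}$. Pointwise minimization in $T$ is attained in $\{-1,0,1\}$. It gives $\Phi^*_{\ell_j}=2-\Delta_j$, where
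$$\Delta_j(P)=\int(p_1-s_jp_0)_++\int(p_0-s_jp_1)_+.$$

*Each loss has a cheap attack.* Equalize the $H_1$ counts on segment $j$. This requires moving at most $J$ samples across each gap, each by distance $1/J$, and no sample needs to move twice. The total squared displacement is at most $2$. Translating the corresponding kernels therefore costs at most $1/n\le\rho$. Gaussian convolution cannot increase $\Delta_j$, so (4) implies
$$\Delta_j(P^*)\le b_j:=\frac1n\Big[n_0+4J\sum_{i>j}(i-j)\Big].$$

*One pair cannot make all the attacks cheaply.* Let $V_i$ be the Voronoi cell of $(v_i,0)$, and set
$$u_j=\sum_{i>j}1_{V_i}+1_{V_j}\Big[\frac{2+z_d}4\Big]_0^1,\qquad L_j(P)=(P_1-s_jP_0)u_j+(P_0-s_jP_1)(V_0).$$
Then $L_j\le\Delta_j$, and direct counting gives $L_j(\hat P)=b_j+J/(4n)$. Write $\sum_jL_j(P)=P_0f_0+P_1f_1$. We obtain
$$\sum_k(\hat P_k-P_k^*)f_k\ge\frac{J^2}{4n}\ge\frac1{32J}.\tag{8}$$
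Here $|f_k|\le2J$. On each set $V_i\cap\{|z_d|\le2\}$, the function $f_k$ is affine in $z_d$ with slope at most $1/2$ in absolute value.

Fix a sample $x$, with kernel $Q$ and component $\gamma$ in $P_k^*$. Put $\kappa=\varepsilon\,\mathrm{KL}(\gamma\|Q)$. Let $E$ be the event that $z$ leaves the cell of $x$ or that $|z_d-x_d|>1$. A union bound gives $Q(E)\le(J+2)e^{-1/(8\varepsilon)}$. Applying (3) with $\lambda=1/(16\varepsilon)$ gives $\gamma(E)\le16\kappa+J^{-3}$, provided $c$ is small.

Let $\chi$ be $z_d-x_d$ clipped to $[-1,1]$. It is $1$-Lipschitz and $Q\chi=0$, so $|\gamma\chi|\le\sqrt{2\kappa}$ by Talagrand's inequality. For some $|b|\le1/2$, we have $|f_k(z)-f_k(x)-b\chi(z)|\le5J\,1_E(z)$. Averaging over the samples and using (8),
$$\frac1{32J}\le\sqrt{2\rho'}+160J\rho'+10J^{-2}.$$
For large $J$, this forces $\rho'$ to be at least a constant times $J^{-2}$, as claimed. ∎

### B. Proof of Theorem 3(b)

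Use the quadratic cost on $\mathbb R$, with $\nu$ the counting measure on $\{0,\dots,n\}$ and $\varepsilon=\theta^2$. Put
$$\delta_i=\theta i(n+1-i),\qquad x_i^0=i-\tfrac12,\qquad x_i^1=i-\tfrac12+\varepsilon\log\frac{1+2\delta_i}{1-2\delta_i}.$$
Each kernel $Q_i^k$ has mass at most $ne^{-1/(2\varepsilon)}$ outside $\{i-1,i\}$. Conditioned on that set, it gives $i$ probability $\frac12+k\delta_i$. Let $\tilde P$ be the pair formed from these conditioned kernels.

Take $s_j=1+\theta(2j-1-n)$ and $A_j=\{z\ge j\}$. Since $n(\tilde p_1-\tilde p_0)(z)=\theta(2z-n)$, the function $n(\tilde p_1-s_j\tilde p_0)$ is at least $\theta$ on $A_j$ and at most $-\theta$ off it.

Move mass $a=\theta/4$ to the right within the $j$th conditioned kernel of $H_0$, and to the left within that of $H_1$. This preserves the sign pattern, so it increases $R_{s_j}$ by $(1+s_j)a/n$. All $n$ resulting pairs lie in $\mathcal P(\rho)$ for some
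$$\rho=\frac{2\varepsilon a^2}{n}\big(1+O(n^2\theta)\big).$$
Also $B=O(n^2)$, so $\log(B/\rho)=O(\log(1/\theta))$.

Let $P^*$ be as in the statement, with components $\gamma_i^k$. We may assume $\rho'\le n\rho$. By (3) with $\lambda=1/(4\varepsilon)$, the masses of the components outside their two-point sets sum to $O(n\varepsilon)$. Define
$$a_j^0=(\gamma_j^0-Q_j^0)(A_j),\qquad a_j^1=(Q_j^1-\gamma_j^1)(A_j).$$
Bounding $R_{s_j}(P^*)$ by the risk of the test $1_{A_j}$ gives
$$s_ja_j^0+a_j^1\ge(1+s_j)a-O(n\varepsilon).$$
By Cauchy–Schwarz, $(a_j^0)^2+(a_j^1)^2\ge2a^2(1-O(n\theta))$ for every $j$. Pinsker's inequality now gives $2\rho'\ge4\varepsilon a^2(1-O(n\theta))$, which is the claim. ∎

### C. Proof of Theorem 3(c)

Write $Q_0,Q_1$ for the two kernels. Let $m$ be the largest integer with $16\sqrt\rho\,8^m\le1$, so that $m$ has order $\log(1/\rho)$. For $l\in[m]$, choose $A_l=(z_l,\infty)$ with $Q_0(A_l)=4^{-l}$, and let $s_l=e^{z_l-1/2}\ge1$. The Gaussian overshoot above $z_l>0$ is stochastically at most $|\mathcal N(0,1)|$, so $Q_1(A_l)=O(s_l4^{-l})$.

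With $a=2^l\sqrt\rho$, replace $q_0$ by $q_0\,[1+a(1_{A_l}-4^{-l})]$. The $\chi^2$ divergence is at most $\rho$, so this distribution lies in $\mathcal P_0(\rho)$. The risk of $1_{A_l}$ rises by at least $\frac34s_la4^{-l}$. The Bayes decision changes only within distance $2a$ of $z_l$, which recovers at most $4s_la^2$. So $R_{s_l}$ rises by at least $\frac12s_l2^{-l}\sqrt\rho$.

A universal pair must therefore satisfy
$$s_l(P_0^*-Q_0)(A_l)+(Q_1-P_1^*)(A_l)\ge\tfrac12s_l2^{-l}\sqrt\rho,\qquad l\in[m].$$
Multiply by $2^l/s_l$ and sum over $l$. With $f_k=\sum_l2^ls_l^{-k}1_{A_l}$, this gives
$$(P_0^*-Q_0)f_0+(Q_1-P_1^*)f_1\ge m\sqrt\rho/2.$$

The sets $A_l$ are nested, so $Q_kf_k^2=O\big(\sum_{l\le l'}2^{l-l'}\big)=O(m)$. Also $0\le f_k\le2^{m+1}$. Bernstein's moment bound and the Donsker–Varadhan inequality give
$$|(P_k^*-Q_k)f_k|\le\sqrt{2\rho'\,Q_kf_k^2}+\rho'\|f_k\|_\infty.$$
Hence $m\sqrt\rho=O(\sqrt{m\rho'}+2^m\rho')$. Since $2^m\sqrt\rho\le1$, this forces $\rho'$ to be at least a constant times $m\rho$. ∎
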